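# WHEN LINEAR RELAXATIONS BEAT THE RATIO k/n FOR THE DENSEST k-SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Densest $k$-Subgraph problem (DSP) asks for $k$ vertices of an $n$-vertex graph that induce as many edges as possible. Put $c=n/k$. Billionnet and Roupin obtained the ratio $\frac{8}{9c}$ from a linear relaxation, and conjectured that such an approach cannot beat $\frac1c$. We study this conjecture, with $c$ allowed to grow, for the integrality ratio of all linear relaxations whose constraints depend only on $n$ and $k$. At polynomial size, $\frac1c$ cannot be improved by a constant factor when $c=n^{o(1)}$, and it can be improved by every constant factor when $c\ge n^{\Omega(1)}$. At quasi-polynomial size the threshold moves to $c=\exp(\Theta(\sqrt{\ln n}))$, where we determine the optimal ratio. If $\ln c/\sqrt{\ln n}\to\lambda<\infty$, it equals $(e^{\lambda^2}+o(1))/c$ for every size bound between $\exp(\ln^3n)$ and $\exp(\exp(o(\sqrt{\ln n})))$. No complexity assumption is used.

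**Keywords:** Approximation, Linear programming, Extended formulations, Integrality gap.

## 1. Introduction

Let $G$ be a graph with $n$ vertices, let $2\le k\le n$, and let $e_G(S)$ be the number of edges inside a vertex set $S$. DSP is the problem of finding $\mathrm{OPT}=\max_{|S|=k}e_G(S)$. Throughout,
$$c=n/k,\qquad h=\sqrt{\ln n}.$$

In (Billionnet and Roupin 2008), a deterministic $\frac8{9c}$-approximation is derived from
$$(\underline{PL})\quad \max\Big\{\sum_{uv\in E}\min(x_u,x_v):\ \sum_v x_v=k,\ x\in[0,1]^n\Big\}.$$
The authors conjecture that no linear programming approach of this kind beats $1/c$. We read this as a statement about the worst ratio between OPT and the value of the relaxation. This ratio limits every guarantee proved by comparison with that value.

The barrier does not apply to all algorithms: a randomized algorithm reaches $\Omega(\ln c/c)$ in time $n^{\mathrm{poly}(c)}$ (Ghoshal and Lee 2022). For $k=n^\alpha$ with $\alpha$ fixed, the log-density method reaches $n^{-\alpha(1-\alpha)-\varepsilon}$ (Bhaskara et al. 2010).

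We determine the range of $c$ in which the barrier holds for linear relaxations with graph-independent constraints.

* For polynomial size, it holds up to a factor $1+o(1)$ exactly when $c=n^{o(1)}$.
* For quasi-polynomial size, it holds in the same sense exactly when $\ln c=o(h)$.
* If $\ln c/h\to\lambda<\infty$, the best ratio at size $\exp(\ln^3 n)$ is $(e^{\lambda^2}+o(1))/c$, and size $\exp(e^{o(h)})$ gives nothing more.

In the last case $e^{\lambda^2}/c\sim n^{-\alpha(1-\alpha)}$, where $k=n^\alpha$. In this window the log-density value is therefore the limit of all these relaxations, including its leading constant.

Section 2 defines the model and discusses earlier methods. Section 3 proves the lower bounds, and Section 4 analyses a relaxation that matches them. Section 5 combines and compares the results, and Section 6 concludes.

## 2. Linear programming approaches

We use the model of (Chan et al. 2013). A *linear relaxation* for $(n,k)$ consists of a polyhedron in any dimension, a point $x^S$ of it for each $k$-set $S$, and an affine function $f_G$ for each graph $G$, such that $f_G(x^S)=e_G(S)$. Its *size* is its number of inequalities. Its *ratio* is the minimum of $\mathrm{OPT}(G)/\max f_G$ over graphs with at least one edge. With a variable for every pair of vertices, $(\underline{PL})$ is a relaxation of size $O(n^2)$.

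Another example, denoted $(SA_r)$, uses part of the constraints of (Sherali and Adams 1990). Its points are the linear functionals $\tilde E$ on polynomials of degree at most $r$ in 0-1 variables $X_v$ such that:

* $\tilde E1=1$, and $\tilde E$ is nonnegative on every product of at most $r$ factors $X_v$ or $1-X_v$;
* the numbers $x_v=\tilde EX_v$ and $z_{uv}=\tilde EX_uX_v$ satisfy $\sum_vx_v=k$ and $\sum_vz_{uv}=kx_u$.

Its objective is $\sum_{uv\in E}z_{uv}$ and its size is $n^{O(r)}$.

The ratio $1/c$ comes from the square-root rounding attributed to Goemans in (Billionnet and Roupin 2008). We state it for nonnegative edge weights $w$, writing $w(Y)$ for the weight inside $Y$.

**Lemma 2.1.** *Every vertex set $Y$ satisfies $w(Y)\le\max\big(1,\frac{|Y|(|Y|-1)}{k(k-1)}\big)\mathrm{OPT}$. If $x\in[0,1]^n$ and $\sum x_v=k$, then $\sum_{uv\in E}w_{uv}\sqrt{x_ux_v}\le(1+O(k^{-1/2}))\,c\,\mathrm{OPT}$.*

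*Proof.* For the first claim, take a random $k$-subset of $Y$ if $|Y|>k$. For the second, put each $v$ in $Y$ independently with probability $\sqrt{x_v/c}$. The mean and variance of $|Y|$ are at most $k$, and the first claim applies. □

So $(\underline{PL})$ has ratio at least $(1-o(1))/c$ when $k\to\infty$.

The closest lower bounds are those of (Bhaskara et al. 2012) and (Chlamtáč and Manurangsi 2018). The latter gives a gap $n^{\alpha(1-\alpha)-o(1)}$ for fixed $\alpha$ and $\tilde\Omega(\log n)$ Sherali–Adams levels, even with a lifted objective. These bounds concern one hierarchy, and their solutions are damped by an unbounded factor, so they cannot separate $1/c$ from $(1+\varepsilon)/c$. For constraint satisfaction, Sherali–Adams gaps extend to all linear relaxations (Chan et al. 2013, Kothari et al. 2017). Those proofs hide the instance among many unused variables, which does not preserve the gap as a function of $n/k$.

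Several ideas below have earlier sources. Truncating tree correlations on a sparse random graph comes from (Charikar et al. 2009). Closures that maximize a density potential appear in (Chlamtáč and Manurangsi 2018). The decomposition in Lemma 3.3 follows (Göös et al. 2016, Kothari et al. 2017). Section 4 combines the sampling of random trees (O'Donnell and Schramm 2019, Hopkins et al. 2020) with a convexity argument on walks in the manner of (Alon et al. 2002).

## 3. A graph on which all small relaxations fail

We first construct a sparse graph (Lemma 3.1). We then show that suitable local distributions on it defeat every small relaxation (Lemma 3.3). Finally we build two families of such distributions (Lemmas 3.4 and 3.6), which give Theorem 3.7. In this section $c=n^{o(1)}$ and $n$ is large.

**Notation 1.** Fix $0<\delta<1/20$ and $0<\gamma\le\delta/8$. Let $ce^{\delta h}\le D=n^{o(1)}$, and define $L$ by $n^{1/L}=De^{\delta h}$. Thus $L\to\infty$ and $L\le h/\delta$. Put
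$$\ell=\lfloor(1-4\delta)L\rfloor,\quad s=\lfloor e^{\gamma h}\rfloor,\quad M=\lceil\delta^{-4}\rceil,\quad g=\lceil cM\rceil,\quad m=\lfloor n/g\rfloor .$$
Define $p$ and $\mu$ by $p=1-e^{-\mu}=(1-\delta)M/g$. Then $(1-2\delta)/c\le p\le\mu=O(1)$. Fix $m$ disjoint *blocks* of $g$ vertices. A set of blocks is identified with its union.

**Notation 2.** A *tree in $G$* is a finite tree $\tau$ with a homomorphism $\varphi:\tau\to G$ that is injective on the neighbours of each vertex. Such trees are counted up to isomorphism, and $|\tau|$ is the number of edges. For a set $W$ of vertices of degree at least two in $\tau$, let $E(W)$ be the set of edges with an end in $W$, and put
$$\chi(W)=|W|-(1-1/\ell)|E(W)|.$$
This function is supermodular, and additive over the components of $W$. If $W$ is connected and the subtree $E(W)$ has $j$ leaves, then
$$\chi(W)=|E(W)|/\ell-(j-1).\tag{1}$$
A nonempty $W$ is *long* if $\chi(W)\ge0$. A *marked tree* is a tree in $G$ with a set of marked vertices that includes all vertices of degree at most one. It is *admissible* if no set of unmarked vertices is long.

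Let $\mathcal A(T)$ be the set of admissible trees whose marks are mapped into $T$. Let $Q(T)$ be the subgraph of $G$ formed by the images of those having at least one edge. A tuple $A$ of blocks is *tied* to a set $X$ of blocks if each entry belongs to $X$, is repeated, or meets $Q(X\cup A)$.

**Lemma 3.1.** *There is a graph $G$ of girth greater than $\ell$, in which the vertices outside the blocks are isolated, such that:*

*(a) $|E|\ge(1-\delta)nD/2$ and $\mathrm{OPT}\le(1+\delta)nD/(2c^2)$;*

*(b) if $T$ consists of $i\le\sqrt s$ blocks, then $Q(T)$ has at most $s$ vertices, and at most $6i/\delta$ of them are in $T$;*

*(c) if $X$ has at most $s^{1/3}$ blocks and $1\le j\le s^{1/3}$, then at most a fraction $n^{-\delta j/10}$ of the $j$-tuples are tied to $X$.*

*Proof.* Join each pair of block vertices independently with probability $D/n$. Since $D/c\gg\ln n$, Chernoff's bound and a union bound over the at most $(ec)^k$ sets of size $k$ give (a) with $\delta/2$ in place of $\delta$, with probability $1-o(1)$. The expected number of cycles of length at most $\ell$ is at most $2D^\ell\le2n^{1-4\delta}$. At the end we delete an edge from each. This only shrinks the graphs $Q(T)$, so it suffices to prove (b) and (c) for the random graph.

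Fix $T$ as in (b), so that $|T|\le n^{\delta/2}$. Put
$$\omega(Y)=\delta|Y\cap T|+|Y\setminus T|,\qquad F(Y)=(1-1/L)e_G(Y)-\omega(Y).$$
If $|Y|=y\le2s$, then $F(Y)\ge0$ has probability at most $(y^2D/n)^{\omega(Y)/(1-1/L)}\le e^{-y}n^{-\omega(Y)}$. Hence
$$\Pr[\exists Y:\ |Y|=y,\ |Y\cap T|=j,\ F(Y)\ge0]\le e^{-y}n^{-\delta j/2}.\tag{2}$$
There are at most $n^{\sqrt s}$ choices of $T$. So with probability $1-o(1)$ we have $F(Y)<0$ for all $T$ and all $Y$ with $s<|Y|\le2s$. Call this event $\mathcal G$ and assume it. Let $Y^*$ maximize $F$ among sets of size at most $2s$. Then $F(Y^*)\ge0$, so $|Y^*|\le s$, and adding at most $s$ vertices to $Y^*$ cannot increase $F$.

We claim that $Q(T)$ lies inside $Y^*$. Otherwise some $\tau\in\mathcal A(T)$ with an edge has a vertex mapped outside $Y^*$. Call a vertex of $\tau$ *special* if it is marked or mapped into $Y^*$. Split $\tau$ at its special vertices, and take a part containing a vertex mapped outside $Y^*$. The special vertices of this part are its leaves, and none of its edges has both ends mapped into $Y^*$. For a subtree $\sigma$ of the part with $j$ special vertices, put
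$$\mathrm{gain}(\sigma)=(1-1/L)|\sigma|-(|\sigma|+1-j)-\delta j=(1-\delta)j-1-|\sigma|/L.$$

If the part has at most $2/\delta$ leaves, let $\sigma$ be the whole part. By (1), $|\sigma|<\ell(j-1)$, so its gain exceeds $3\delta j-4\delta>0$.

Otherwise root the part at a leaf, and take a lowest vertex with at least $1/\delta$ leaves below it. Let $\sigma$ consist of enough branches below this vertex that $1/\delta\le j\le2/\delta$. Applying (1) to each branch gives $|\sigma|<\ell j$, so the gain exceeds $3\delta j-1>0$.

In both cases $|\sigma|<s$. For $v\notin Y^*$, let $n_v$ be the number of vertices of $\sigma$ mapped to $v$, and put $n_v=\infty$ on $Y^*$. By local injectivity, at most $\min(n_u,n_v)$ edges are mapped to $uv$. Therefore
$$\sum_{i\ge1}\big(F(\{v:n_v\ge i\})-F(Y^*)\big)\ge\mathrm{gain}(\sigma)>0.$$
This contradicts the choice of $Y^*$ and proves the claim.

By (2), the probability that $\mathcal G$ holds and $Q(T)$ has at least $j\ge1$ vertices in $T$ is at most $n^{-\delta j/2}$. A union bound gives (b).

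For (c), let $\beta(X,j)$ be the fraction of tied $j$-tuples. Let $J_0=\lceil20s^{1/3}/\delta\rceil$ and $J_0\le J\le2J_0$. In a random $J$-tuple, the probability that at least $J/4$ entries belong to $X$ or equal an earlier entry is at most $2^J(\sqrt s/m)^{J/4}\le n^{-J/5}$. In any other tied tuple $A$, at least $J/2$ distinct blocks meet $Q(X\cup A)$. Thus $\mathbb E[1_{\mathcal G}\beta(X,J)]\le2n^{-\delta J/4}$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\beta(X,J)\le n^{-\delta J/10}$ for all these $X$ and $J$. A concatenation of tied tuples is tied, so $\beta(X,j)^i\le\beta(X,ij)$. Choosing $ij\in[J_0,2J_0]$ gives (c). □

We fix this graph. The next lemma is a form of the standard level-$j$ inequality.

**Lemma 3.2.** *On a product of $m$ probability spaces, let $\xi_{i,1},\dots,\xi_{i,q}$ be functions of coordinate $i$ with mean zero and values in $[-1,1]$. If $0\le a\le1$ and $\Lambda\ge2$, then*
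$$\sum_{|A|=j}\ \sum_{t\in[q]^A}\Big(\mathbb E\Big[a\prod_{i\in A}\xi_{i,t_i}\Big]\Big)^2\le(q\Lambda)^j(\mathbb Ea)^{2-2/\Lambda}.$$

*Proof.* Fix $t\in[q]^m$. Let $a_A$ be the displayed expectation, and let $F=\sum_{|A|=j}a_A\prod_{i\in A}\xi_{i,t_i}$. By Jensen's inequality, replacing the $\xi_{i,t_i}$ by uniform signs does not decrease $\|F\|_\Lambda$. For a polynomial of degree $j$ in uniform signs, Bonami's inequality bounds the $\Lambda$-norm by $\Lambda^{j/2}$ times the 2-norm (O'Donnell 2014). Hölder's inequality now gives
$$\sum a_A^2=\mathbb E[aF]\le(\mathbb Ea)^{1-1/\Lambda}\Lambda^{j/2}\Big(\sum a_A^2\Big)^{1/2}.$$
Solve for $\sum a_A^2$ and average over $t$. □

An *$(r,\rho)$-family* assigns to each union $T$ of at most $r$ blocks the law $P_T$ of a random subset of $T$, so that:

* the laws agree on intersections;
* each vertex of $T$ outside $Q(T)$ is selected with probability $p$, independently of all other vertices;
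* each edge inside $T$ has both ends selected with probability at least $(\rho-o(1))p$.

**Lemma 3.3.** *Suppose that an $(r,\rho)$-family exists, with $\rho>0$ fixed, $r\to\infty$ and $r\le s^{1/4}$. Then every relaxation of size at most $n^{\delta r/300}$ has ratio at most $(1+O(\delta))/(\rho c)$.*

*Proof.* *Step 1: the cardinality constraint.* If at most $M$ vertices of a block are selected, complete them uniformly to $M$ vertices. Otherwise replace them by a uniform $M$-subset of the block. Each block now carries a letter from the set $\Sigma$ of $M$-subsets of $[g]$, and $|\Sigma|=n^{o(1)}$. A word $y\in\Sigma^m$ is a set of $mM\le k$ vertices. Let $\tilde E$ denote expectation under these local laws, extended linearly.

Consider an edge, and let $T$ consist of the blocks of its ends. By Lemma 3.1(b), all but $12/\delta$ vertices of $T$ are selected independently. Given that both ends are selected, Chebyshev's inequality shows that no block of $T$ overflows, with probability at least $1-2\delta$. Thus
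$$V:=\tilde E\,e_G(y)\ge(1-O(\delta))\,\rho\,nD/(2c).\tag{3}$$

Write $F=\sum_AF^{=A}$ for the orthogonal (Efron–Stein) decomposition of a function on the uniform space $\Sigma^m$. Here $F^{=A}$ depends only on the coordinates in $A$, and has mean zero in each of them. Define $\mathcal L(F)=\sum_{|A|\le r}\tilde EF^{=A}$. Since $|F^{=A}|\le(2|\Sigma|)^{|A|}\mathbb E|F|$, we have
$$|\mathcal L(F)|\le n^{2r}\,\mathbb E|F|.\tag{4}$$

Let $\Gamma$ be the group of relabellings $\phi=(\pi,\sigma)$ that send block $i$ to block $\pi(i)$ by a bijection $\sigma_i$. We shall prove that, for all $a:\Gamma\to[0,1]$ and $b:\Sigma^m\to[0,1]$,
$$\mathcal L\big(y\mapsto\mathbb E_\phi[a(\phi)b(\phi y)]\big)\ge-n^{-\delta r/200}.\tag{5}$$

*Step 2: decomposing $a$.* Put $\Lambda=3r\ln n$ and $\kappa=n^{\delta/20}$. A *cylinder of order $d$* prescribes $(\pi(i),\sigma_i)$ for the blocks $i$ of a $d$-set $X$. Start with $a'=a$. While $\mathbb Ea'\ge e^{-\Lambda}$, choose a cylinder $K$ of largest order $d$ such that $\mathbb E[a'\mid K]\ge\kappa^d\mathbb Ea'$, and remove the *piece* $a'1_K$ from $a'$. The *mass* of a piece is its mean.

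When a piece of order $d$ is removed, $\mathbb Ea'\le\kappa^{-d}$. So the pieces of order $d$ have total mass at most $\kappa^{-d}$, and $d\le60r/\delta\le s^{1/3}$. We discard the final remainder.

Consider one piece, and put $\alpha=\mathbb E[a'\mid K]\ge e^{-\Lambda}$. Under the law proportional to $a'1_K$, the maximality of $d$ implies that an event concerning $j$ further blocks has at most $\kappa^j$ times its uniform probability in $K$. By Lemma 3.1(c), every set $B$ of $j\le r$ blocks outside $\pi(X)$ therefore satisfies, under this law,
$$\Pr[\pi^{-1}(B)\text{ is tied to }X]\le(2\kappa n^{-\delta/10})^j.\tag{6}$$

*Step 3: one piece.* Fixing $y_X$ fixes $\phi y$ on $\pi(X)$. Let $b'$ be the resulting restriction of $b$, with mean $\bar b=\bar b(y_X)$. Discard the contribution of the piece at those $y_X$ for which $\bar b<e^{-\Lambda}$. All discarded contributions, including the remainder of Step 2, have total mean at most $2e^{-\Lambda}$. By (4), they change the left side of (5) by at most $2n^{-r}$.

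At the other $y_X$, expand $b'$. The contribution of the piece is its mass times $\bar b+\sum_AH_A(y)$, where $A$ ranges over the nonempty sets of blocks disjoint from $X$, and
$$H_A=\frac1\alpha\,\mathbb E_\pi\sum_{t\in\Sigma^A}b'^{=\pi A}(t)\ \mathbb E_\sigma\Big[a'\prod_{i\in A}\Big(1[\sigma_iy_i=t_i]-\frac1{|\Sigma|}\Big)\Big].$$
The expectations are uniform in $K$. The function $H_A$ depends only on $X\cup A$ and has mean zero in each coordinate of $A$. Hence $\mathcal L(H_A)=0$ if $|A|>r$. The same holds if $A$ is not tied to $X$, because some letter of $A$ is then uniform and independent of the others. In every case $|\mathcal L(H_A)|\le3^d\max|H_A|$.

Fix $y_X$ and $1\le j\le r$. Put $\bar a(\pi)=\mathbb E_\sigma a'$ and $Y(\pi)^2=\sum_A\sum_tb'^{=\pi A}(t)^2$, where $A$ now ranges over the tied $j$-sets. Lemma 3.2 for $b'$, with $q=|\Sigma|$, gives
$$\sum_{|B|=j}\sum_tb'^{=B}(t)^2\le e^2(|\Sigma|^3\Lambda)^j\,\bar b^2.$$
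Together with (6), this yields $\mathbb E[\bar aY^2]/\alpha\le e^2(2n^{-\delta/20}|\Sigma|^3\Lambda)^j\bar b^2$. Next apply Cauchy–Schwarz, and Lemma 3.2 in the variables $\sigma_i$ with $q=|\Sigma|^2$:
$$\begin{aligned}\sum_A\max_{y_A}|H_A|&\le\alpha^{-1}(|\Sigma|^2\Lambda)^{j/2}\,\mathbb E[\bar a^{1-1/\Lambda}Y]\\&\le e\,(|\Sigma|^2\Lambda)^{j/2}\big(\mathbb E[\bar aY^2]/\alpha\big)^{1/2}\le n^{-\delta j/50}\,\bar b.\end{aligned}\tag{7}$$
The middle step uses $\mathbb E\bar a^{1-2/\Lambda}\le\alpha^{1-2/\Lambda}\le e^2\alpha$.

Suppose that $d\le r/2$. On $\bar b$ and on the $H_A$ with $|A|\le r/2$, the functional $\mathcal L$ is a true expectation. By (7), these terms contribute at least $(1-\sum_{j\ge1}n^{-\delta j/50})\tilde E\bar b\ge0$. The other terms contribute at least $-2(3|\Sigma|)^{r/2}n^{-\delta r/100}$ per unit of mass.

The pieces with $d>r/2$ contribute at most $\sum_{d>r/2}2(3|\Sigma|/\kappa)^d$ in absolute value, again by (7). These estimates prove (5).

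*Step 4: the relaxation.* Suppose that a relaxation of size $R$ has value at most $V-1$ on every graph $\phi G$. Fix a $k$-set $y^+\supseteq y$ for each word $y$. By Farkas' lemma, $V-1-e_{\phi G}(y^+)$ is a sum of $R+1$ products $a_i(\phi)b_i(y)$ of nonnegative functions. The difference $e_{\phi G}(y^+)-e_{\phi G}(y)$ is a sum of at most $n^2$ such products, one for each pair of vertices.

All these products add up to $V-1-e_{\phi G}(y)$, so each is at most $n^2$. Substitute $\phi y$ for $y$ and average over $\phi$. The sum becomes $V-1-e_G(y)$, on which $\mathcal L$ equals $-1$. By (5), $(R+1+n^2)n^{2-\delta r/200}\ge1$, so $R>n^{\delta r/300}$.

Any smaller relaxation thus has value above $V-1$ on some $\phi G$. Comparing (3) with Lemma 3.1(a) completes the proof. □

To build families, we use formal sums of symbols $[B]$, $B\subseteq T$, with product $[B][B']=[B\cup B']$ and unit $[\emptyset]=1$. A law on subsets is such a sum. If all $\nu_B\ge0$, then $\exp\sum_B\nu_B([B]-1)$ is the law of the union of a Poisson sample of sets with intensities $\nu_B$.

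For a function $\psi$ with $\psi(0)=1$, consider
$$\nu_T=\mu\sum_{\tau\in\mathcal A(T)}\psi(|\tau|)\prod_{a\text{ marked}}([\varphi(a)]-1),\qquad P_T=\exp\nu_T.\tag{8}$$
For $T'\subseteq T$, the homomorphism $[B]\mapsto[B\cap T']$ sends $\nu_T$ to $\nu_{T'}$. So the $P_T$ are consistent and have total mass one. A vertex $v$ outside $Q(T)$ occurs only in the term $\mu([v]-1)$, which gives the required independence. It remains to check nonnegativity and the edge probabilities.

**Lemma 3.4.** *There is an $(r,1)$-family with $r\to\infty$ and $r\le s^{1/4}$.*

*Proof.* Take $q=\lfloor\ell^{1/4}\rfloor$, $r=\lfloor\delta q/12\rfloor$ and $\psi(x)=\max(0,1-x/\sqrt\ell)^q$. At most $q/2$ vertices of $T$ lie in $Q(T)$. The edges of the trees contributing to (8) are covered by paths of length less than $\sqrt\ell$ between these vertices, and there is at most one such path per pair. Their union has at most $\ell$ edges, so it is a forest. Add the other vertices of $T$ as isolated vertices. Splitting at $T$ and at the branch vertices gives at most $q$ segments.

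First let $\psi(x)=z^x$, and restrict (8) to all marked trees in this forest with marks in $T$. Keep each edge independently with probability $z$, and sum $[C\cap T]-1$ over the resulting components $C$. Taking expectations shows that the restricted sum equals
$$\mu\sum_C z^{|C|}\prod_{\sigma}(1-z^{|\sigma|})\ ([C\cap T]-1).$$
Here $C$ is a connected union of segments or a single splitting vertex, and $\sigma$ runs over the segments leaving $C$.

This is a polynomial identity, so we may replace each $z^x$ by our $\psi(x)$. The coefficients become alternating finite differences of $\psi$ of order at most $q$. They are nonnegative because the derivatives of $\psi$ alternate in sign up to that order. The sets $C$ containing a given edge inside $T$ have total intensity $\mu\psi(1)=(1-o(1))\mu$. Both ends are therefore selected with probability at least $(1-o(1))p$. □

A much larger $r$ requires $\psi(x)=\rho^x$, and $\nu_T$ may then have negative intensities. We shall show that $\exp\nu_T$ is still nonnegative. In a tree, let $I(W)$ be 1 if $W$ has no long subset, and 0 otherwise. Define
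$$\hat I(W)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}I(W'),\quad\text{so that}\quad I(W)=\sum_{W'\subseteq W}\hat I(W').$$
Both functions are multiplicative over components. For connected nonempty $W$, we call the subtree $\beta=E(W)$ a *connector*, and write $\hat I(\beta)=\hat I(W)$.

**Lemma 3.5.** *If a connector $\beta$ has $x$ edges and $j$ leaves, and $\hat I(\beta)\ne0$, then $x\ge\ell(j-1)$ and $|\hat I(\beta)|\le e^{o(x)}$. A graph with at most $s$ vertices and girth greater than $\ell$ has at most $e^{o(x)}s^{O(x/\ell)}$ such connectors with $x$ edges. Here $o(x)/x\to0$ uniformly as $\ell\to\infty$.*

*Proof.* If a vertex of $W$ lies in no minimal long subset of $W$, the alternating sum cancels. So $W$ is a union of minimal long sets. Proper subsets of a minimal long set have $\chi\le0$. Adding these sets one at a time and using supermodularity gives $\chi(W)\ge0$. By (1), $x\ge\ell(j-1)$, and hence $j\le2x/\ell$.

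Now fix the membership in $W'$ of the branch vertices. On each of the at most $2j$ maximal runs of vertices of degree two, also fix the first and last vertices outside $W'$, if any. These data form a set of at most $5j$ vertices, so there are $e^{o(x)}$ choices. The remaining sum factors over the runs. Between two fixed vertices at distance $i$, it is a signed count of the compositions of $i$ into parts smaller than $\ell$. Up to sign, this is the coefficient of $z^i$ in
$$(1+z+\dots+z^{\ell-1})^{-1}=(1-z)/(1-z^\ell),$$
which is $0$ or $\pm1$.

Finally, a tree in the graph is determined by the image of a walk around it. This walk has length $2x$ and reverses only at the $j$ leaves. By the girth condition, it is determined by its reversal times, and by its positions at those times and at the multiples of $\lfloor\ell/3\rfloor$. This gives the count. □

**Lemma 3.6.** *Let $\lambda>0$, $c\le e^{\lambda h}$, $D=e^{(\lambda+\delta)h}$, and*
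$$\rho=\exp\Big(-\frac{\lambda(\lambda+2\delta)}{1-4\delta}-2\delta\Big).$$
*If $\gamma$ is small enough in terms of $\lambda$ and $\delta$, there is an $(\lfloor s^{1/4}\rfloor,\rho)$-family.*

*Proof.* Put $\rho_1=e^\delta\rho$, $\ell_0=\lfloor\ell/3\rfloor$ and $\theta=s^{-7}$. Since $L=h/(\lambda+2\delta)$, for small $\gamma$ we have
$$\rho_1(1+1/\mu)^{1/\ell}\le e^{-\delta+o(1)},\qquad s^2\rho_1^{\ell_0}=o(1).\tag{9}$$
With $\psi(x)=z^x$, (8) defines $\nu_T(z)$ for small $|z|$. We shall continue it analytically to
$$\Omega=\{z\in\mathbb C:\ |z|<\rho_1,\ |1-z|<e^\theta(1-|z|)\},$$
an open convex set containing $[0,\rho]$, and take $P_T=\exp\nu_T(\rho)$. Consistency and independence survive the continuation.

Let $Q=Q(T)$, which has at most $s$ vertices. It suffices to treat the sum $\nu(z)$ over all admissible trees in $Q$, with marks anywhere. Indeed, $\nu_T$ is obtained from it by restricting to $T$ and adding the terms $\mu([v]-1)$ of the vertices outside $Q$.

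*Step 1: expansion.* For a tree $C$ in $Q$, let $[C]$ stand for its image vertex set. Let $\partial C$ be the set of pairs consisting of a vertex $a$ of $C$ and an edge of $Q$ at $\varphi(a)$ that $C$ does not use at $a$. Put $\mathrm{wt}_z(C)=z^{|C|}(1-z)^{|\partial C|}$. For $0\le z\le1$, this is the probability that a fixed lift of $C$ is a cluster of edge percolation on the universal cover of $Q$.

An *assembly* is a tree in $Q$ with a set $W$ of vertices of degree at least two. The components of $W$ give its connectors, and the components left after deleting $W$ are its *parts*. Let $d(C)$ be the number of edges from a part $C$ to $W$. For small $z>0$,
$$\nu(z)=\mu\sum_{\text{assemblies}}\ \prod_\beta\hat I(\beta)z^{|\beta|}\ \prod_C\frac{\mathrm{wt}_z(C)}{(1-z)^{d(C)}}\big([C]-1[d(C)\le1]\big).\tag{10}$$

To see this, expand each $[C]$ as $\sum_{A\subseteq C}\prod_{a\in A}([\varphi(a)]-1)$, and regard $A$ as a set of marks. The subtracted term forces $A\neq\emptyset$ when $d(C)\le1$. So the smallest subtree $\tau$ containing all marks contains $E(W)$.

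Now fix the marked tree $\tau$ and the unmarked set $W$. The assemblies giving this pair are obtained by growing finite trees from the vertices of $\tau$ outside $W$, in the unused directions. Their additional weights sum to one, because percolation with small $z$ dies out. Summing $\hat I(W)$ over $W$ leaves the indicator that $\tau$ is admissible. All sums converge absolutely for small $z$, which proves (10).

The terms with $W=\emptyset$ give $\nu_0=\mu\sum_C\mathrm{wt}_z(C)([C]-1)$. Let $\Delta$ be the sum of the others.

*Step 2: the parts.* Consider percolation with parameter $|z|\le\rho_1$, and explore a cluster in stages of depth $\ell_0$. By the girth condition, one stage examines at most $s$ vertices. It reaches full depth with probability at most $s\rho_1^{\ell_0}\le1/(e^2s)$, and then starts at most $s$ new stages. More than $si$ stages thus occur with probability at most $\binom{si}{i}(e^2s)^{-i}\le e^{-i}$. Summing over starting vertices gives
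$$\sum_C\mathrm{wt}_{|z|}(C)\le s,\qquad\sum_{|\partial C|>s^3i}\mathrm{wt}_{|z|}(C)\le se^{-i}.$$

Put
$$U=\sum_C\mathrm{wt}_{|z|}(C)e^{3\theta|\partial C|}([C]+1),\qquad\Phi=\sum_C\mathrm{wt}_\rho(C)[C].$$
If $|\partial C|\le3s^6$, the exponential factor is at most 2. The weights of the other trees, including this factor, sum to at most $e^{-s^3}$. So $U$ has total mass at most $6s$. Every nonzero coefficient of $\Phi$ is at least $\rho^s(1-\rho)^{s^2}\ge e^{-s^3}$, as a spanning tree of the image shows. Hence, at $z=\rho$, we have $U\le3\Phi+3s$. Here and below, inequalities and absolute values of formal sums are taken coefficientwise.

*Step 3: the connectors.* Root an assembly at one of its parts. It is then determined by two lists in exploration order. The first lists the connectors, each with its leaf nearest the root. The second lists the parts, each with the $d(C)$ elements of $\partial C$ used by connectors, and with the element leading to the root, if any.

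For a given $C$, the sum of $\theta^{d(C)}$ over these choices is at most $e^{2\theta|\partial C|}$. A connector with $j$ leaves adds $j-1$ parts and contributes $j$ to $\sum_Cd(C)$. Thus, for $z\in\Omega$, the sum of the absolute values of the terms of $\Delta$ is at most
$$\mu U\sum_{i\ge1}\Big(\sum_\beta j\,|\hat I(\beta)|\,\rho_1^{|\beta|}\,\big(\theta(1-\rho_1)\big)^{-j}\,U^{j-1}\Big)^i,$$
where $j$ is the number of leaves of $\beta$.

Take any monotone submultiplicative norm with $\|U\|\le6s(1+1/\mu)$. By Lemma 3.5 and (9), the inner sum has norm at most
$$\sum_{x\ge\ell}\big(e^{-\delta+o(1)}s^{O(1/\ell)}\big)^x\le\sum_{x\ge\ell}e^{-\delta x/2}\le s^{-2},$$
provided that $\gamma$ is small. Therefore
$$\|\Delta\|=O(1/s).\tag{11}$$
The sum of the absolute values of the coefficients is such a norm. So (10) converges absolutely on $\Omega$, with uniformly bounded partial sums. By Vitali's theorem it is the required continuation.

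*Step 4: nonnegativity.* Set $z=\rho$ and $\Psi=\exp(\mu\Phi)$. All coefficients of $\Psi$ are positive. Let $\|F\|$ be the least $t$ such that $|F|\Psi\le t\Psi$. This norm is monotone and submultiplicative. We claim that
$$\mu\Phi\Psi\le(s+\mu s)\Psi.$$
The coefficient of $[B]$ in $\Psi$ is a weighted count of lists of sets with union $B$. On the left, each list is counted once for each of its members. At most $s$ members contain a vertex that no other member covers, which accounts for $s\Psi$. Deleting any other member preserves the union. Since $\mu\Phi$ has total mass at most $\mu s$, these members account for at most $\mu s\Psi$. This proves the claim.

It follows that $\|U\|\le3\|\Phi\|+3s\le6s(1+1/\mu)$, so (11) holds for this norm. As $\exp\nu_0$ is a positive multiple of $\Psi$,
$$|\exp\nu-\exp\nu_0|\le(e^{\|\Delta\|}-1)\exp\nu_0=o(1)\exp\nu_0.\tag{12}$$
In particular $\exp\nu\ge0$.

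Finally, an edge inside $T$ belongs to $Q$. A fixed lift of it is open, with no open path of length $\ell_0$ leading away from either end, with probability at least $\rho(1-2s\rho^{\ell_0})$. Such clusters embed in $Q$, so they are distinct trees in $Q$. By (12), both ends are selected with probability at least $(1-o(1))(1-e^{-(\rho-o(1))\mu})\ge(\rho-o(1))p$. □

**Theorem 3.7.** *(i) If $c=n^{o(1)}$, every linear relaxation of polynomial size has ratio at most $(1+o(1))/c$.*

*(ii) For all $\lambda,\varepsilon>0$ there is $\eta>0$ such that, for $n$ large and $c\le e^{\lambda h}$, every linear relaxation of size at most $\exp(e^{\eta h})$ has ratio at most $(e^{\lambda^2}+\varepsilon)/c$.*

*Proof.* For (i), take $D=ce^{\delta h}$ and apply Lemmas 3.3 and 3.4 with $\delta$ arbitrarily small. For (ii), apply Lemmas 3.3 and 3.6, and take $\eta=\gamma/5$. The bound follows because $\rho\to e^{-\lambda^2}$ as $\delta\to0$. □

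## 4. A relaxation that reaches the bound

We run a random walk inside a solution of $(SA_r)$. Since no $k$-set has weight above OPT, the walk spreads over nearly all vertices in about $\ln n/\ln c$ steps. The cardinality constraint then forces a total loss of about $c$, which is $e^{\lambda^2}$ per step when $c=e^{\lambda h}$. The notation of Section 3 is no longer in force.

**Theorem 4.1.** *For all $\lambda,\varepsilon>0$ there is $C$ such that, for $n$ large and $c\ge e^{\lambda h}$, the relaxation $(SA_r)$ with $r=\lceil C(\ln n/\ln c)^2\rceil$ has ratio at least $(e^{\lambda^2}-\varepsilon)/c$. This also holds with nonnegative edge weights.*

*Proof.* The value of the relaxation is at most $k^2\mathrm{OPT}$, which settles the case $k\le n^{1/4}$. Assume $k>n^{1/4}$, and fix a feasible $\tilde E$ and a small $\delta>0$. Write $w(U,U')=\sum_{u\in U,v\in U'}w_{uv}$.

*Step 1: degrees.* Let $H$ consist of the $\lfloor k/2\rfloor$ vertices of largest weighted degree. Completing $H$ at random to a $k$-set shows that the edges meeting $H$ weigh at most $2c\,\mathrm{OPT}$. So every other vertex has degree at most $10c\,\mathrm{OPT}/k$. By Lemma 2.1, these edges contribute at most
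$$\sum_vx_vw(H,\{v\})\le\max_{|U|=k}w(H,U)=O(\mathrm{OPT})$$
to the objective, which is negligible. Delete them, and scale so that the original OPT equals $k/(10c)$. All degrees are now at most 1.

Let $W=\sum_{u,v}w_{uv}z_{uv}$, which is twice the remaining objective, and let $B=5e^{\lambda^2}$. If $W<k/B$ we are done, so assume $W\ge k/B$. Put
$$K=c^{1-\delta},\qquad t=\lceil\ln n/\ln K\rceil+1,\qquad M=\lceil Bt/\delta\rceil.$$
Choose $C$ so that $r\ge tM+2$. Also put $q_{uv}=w_{uv}z_{uv}/W$ and $D_v=\sum_uw_{vu}X_u$. When $x_v>0$, put $d_v=\sum_uw_{vu}z_{vu}/x_v$.

*Step 2: the walk.* Draw $(V_0,V_1)$ from $q$, and condition on $X_{V_0}=X_{V_1}=1$. A *probe* at $v$ picks $u$ with probability $w_{vu}$, and nothing with the remaining probability. If it picks $u$, it reveals $X_u$ according to the local law given all values already revealed. It succeeds if $X_u=1$.

For $1\le i<t$, make $M$ probes at $V_i$, and let $N_i$ be the number of successes. Stop if $N_i=0$. Otherwise let $V_{i+1}$ be the vertex of a uniformly chosen successful probe. At most $r$ variables are read. A complete walk with given vertices and counts has probability
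$$\frac1W\prod_{i=0}^{t-1}w_{v_iv_{i+1}}\cdot\tilde E\Big[\prod_{i=0}^tX_{v_i}\prod_{i=1}^{t-1}\binom M{N_i}D_{v_i}^{N_i-1}(1-D_{v_i})^{M-N_i}\Big].\tag{13}$$
This expression is invariant under reversal. Initial portions of the walk satisfy analogous formulas.

Summing over $v_0$ and $N_1$ produces the factor $1-(1-D_{v_1})^M$. Replacing it by 1 can only increase the value, since $D_v$ and $1-D_v$ are nonnegative combinations of $1$, $X_u$ and $1-X_u$. Hence the law of the walk shifted by one step is dominated by the original law. In particular, $\Pr[V_i=u,V_{i+1}=v]\le q_{uv}$ and $\Pr[V_i=u]\le B/k$. Moreover, for $0\le N\le M$,
$$\Pr[V_i=v,\ N_i=N]\le\frac1W\,\tilde E\Big[X_v\binom MND_v^{N+1}(1-D_v)^{M-N}\Big].$$
Multiply by $(M+1)/(N+1)$ and use the binomial theorem. With expectations restricted to walks that reach $V_i$, we obtain
$$\mathbb E\,\frac{M+1}{N_i+1}\le B,\qquad\mathbb E\,\frac{(M+1)d_{V_i}}{N_i+1}\le1.\tag{14}$$
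So the walk stops early with probability at most $tB/M\le\delta$.

*Step 3: the walk spreads.* Put $p_i(v)=\Pr[V_i=v\mid V_0]$. Call step $i\ge1$ *bad* if $p_{i+1}(V_{i+1})>\max(p_i(V_i),1/k)/K$. For $0<\theta\le1$, let
$$U=\{u:p_i(u)\ge\theta\},\qquad U'=\{v:p_{i+1}(v)>\max(\theta,1/k)/K\}.$$
Write $\int$ for integration over $\theta$ and expectation over $V_0$. Then $|U'|\le kK$, $\int|U|\le1$ and $\int|U'|\le K$. Given the past, a move from $u$ to $v$ has probability at most $Mw_{uv}$. So step $i$ is bad with probability at most $M\int w(U,U')$.

Split $U$ into $\lceil|U|/k\rceil$ sets of size at most $k$. Pair each of them with a random subset of $U'$ that keeps each vertex independently with probability $1/K$. Take a Poisson sample of these pairs with intensity $k/B$ times $\int$, and let $Y$ be the union of all sampled sets.

The sum of their sizes has mean at most $3k/B$ and variance $O(k^2)$. By Lemma 2.1, $\mathbb E\,w(Y)=O(\mathrm{OPT})$. For given $u$ and $v$, the expected number of sampled pairs with $u$ in the first set and $v$ in the second is at most $(k/B)\Pr[V_i=u]\le1$. Such a pair therefore exists with probability at least half this expectation. It follows that
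$$\mathbb E\,w(Y)\ge\frac{k}{4BK}\int w(U,U').$$
So some step is bad with probability $O(tMBK/c)=o(1)$.

Call a pair $(u,v)$ *spread* if $\Pr[V_t=v\mid V_0=u]\le1/(kK)$. Since $K^{t-1}\ge n\ge kK$, the ends of a complete walk without bad steps form a spread pair. Let $\mathcal E$ be the event that the walk is complete and that both $(V_0,V_t)$ and $(V_t,V_0)$ are spread. By reversal, $P:=\Pr[\mathcal E]\ge1-2\delta$. The constraint $\sum_vz_{uv}=kx_u$ gives
$$\mathbb E\big[1_{\mathcal E}\,z_{V_0V_t}/x_{V_0}\big]\le1/K.\tag{15}$$

*Step 4: the loss per step.* On complete walks define
$$Z=\frac{\sqrt{x_{V_0}x_{V_t}}}{z_{V_0V_t}}\ \prod_{i=0}^{t-1}\frac{z_{V_iV_{i+1}}}{\sqrt{x_{V_i}x_{V_{i+1}}}}\ \prod_{i=1}^{t-1}\frac{N_i}{Md_{V_i}}.$$
Multiply (13) by $Z$ and sum over the counts. Each binomial sum equals 1, and $\tilde E\prod_iX_{v_i}\le z_{v_0v_t}$. What remains is at most the probability of $v_0,\dots,v_t$ under the Markov chain with first edge drawn from $q$ and transitions $w_{uv}z_{uv}/(x_ud_u)$. Hence $\mathbb E[1_{\mathcal E}Z]\le1$, and Jensen's inequality gives $\mathbb E[\ln Z\mid\mathcal E]\le\ln(1/P)$.

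Let $J=\sum_{u,v}q_{uv}\ln(\sqrt{x_ux_v}/z_{uv})$, a sum of nonnegative terms. We bound the conditional mean of the logarithm of each factor of $Z$.

* By reversal, (15) and Jensen's inequality, the first factor contributes at least $\ln(KP)$.
* By domination, the first product contributes at least $-tJ/P$.
* We have $\ln\frac{Md}{N}\le\ln\frac{(M+1)d}{N+1}+\frac2{N+1}$ for $N\ge1$. By (14), each factor of the last product contributes at least $-\ln(1/P)-2B/(MP)=-O(\delta)$.

Therefore $J\ge P(\ln K)/t-O(\delta)$. Also
$$\frac{\ln K}{t}\ge\frac{(\ln K)^2}{\ln n+2\ln K}\ge(1-\delta)^2\lambda^2-o(1).$$
Finally, Jensen's inequality and Lemma 2.1 give
$$e^J\,W/2\le\sum_{uv\in E}w_{uv}\sqrt{x_ux_v}\le(1+o(1))\,c\,\mathrm{OPT}.$$
Taking $\delta$ small proves the theorem. □

## 5. Consequences and comparisons

**Corollary 5.1.** *If $c=n^{o(1)}$, then $(\underline{PL})$ has ratio $(1+o(1))/c$, and no linear relaxation of polynomial size improves it by a constant factor. If $c\ge n^a$ for a fixed $a>0$, then for every constant $A$ some linear relaxation of polynomial size has ratio at least $A/c$ for large $n$.*

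*Proof.* The first claim follows from Lemma 2.1 and Theorem 3.7(i). For the second, apply Theorem 4.1 with $\lambda$ large. The level is at most $\lceil C/a^2\rceil$. □

**Corollary 5.2.** *Suppose that $\ln c/h\to\lambda\in[0,\infty)$ and $\exp(\ln^3n)\le R\le\exp(e^{o(h)})$. Then the best ratio of a linear relaxation of size at most $R$ is $(e^{\lambda^2}+o(1))/c$.*

*Proof.* Apply Theorem 3.7(ii) with a parameter slightly above $\lambda$. If $\lambda>0$, apply Theorem 4.1 with a parameter slightly below $\lambda$; the size is $\exp(O(\ln^2n))$. If $\lambda=0$, use $(\underline{PL})$. □

Table 1 compares the two size bounds. On its scale, the guarantee $\frac8{9c}$ of (Billionnet and Roupin 2008) is $8/9$, and their conjectured barrier is 1.

| Range of $c$ | Polynomial size | Size $\exp(\ln^3n)$ |
|---|---|---|
| $\ln c=o(\sqrt{\ln n})$ | $1$ | $1$ |
| $\ln c\sim\lambda\sqrt{\ln n}$ | $1$ | $e^{\lambda^2}$ |
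| $\sqrt{\ln n}\ll\ln c\ll\ln n$ | $1$ | $\infty$ |
| $c\ge n^{\Omega(1)}$ | above any given constant | $\infty$ |

TABLE 1. *Limit of $c$ times the best ratio of a linear relaxation.*

## 6. Conclusion

For linear relaxations with graph-independent constraints, the barrier $1/c$ ends at $c=n^{\Theta(1)}$ for polynomial size and at $c=\exp(\Theta(\sqrt{\ln n}))$ for quasi-polynomial size. At the second threshold, the possible gain is exactly $e^{\lambda^2}$ in the limit. The lower bounds do not cover programs whose constraints depend on the graph, or algorithms that are not analysed against the value of the relaxation.

When $\ln c\sim\lambda\sqrt{\ln n}$ with $\lambda>0$, the least size that beats $1/c$ by a constant factor is superpolynomial and at most $n^{O(\ln n)}$. We leave its order of growth open.
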